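# Decoding Vers in Polynomial Time: Tag-Free Decoders over Large Fields and a Subset-Sum Barrier

Claude

*Autonomous unpublished manuscript*

## I. Abstract

In the Vers system of Abadi Khooshemehr and Maddah-Ali, $K$ data owners send data to $N$ workers, who encode it locally and apply a polynomial $f$ of degree $d$. Up to $\beta$ owners each distribute up to $v$ conflicting versions. The known decoder uses tags to collect workers with identical inputs, which can take $v^\beta d(K-1)+1$ results. We ask when an efficient decoder can succeed even if no two workers have the same input. The answer depends on the field.

Over extension fields of large enough degree, and over large enough prime fields, we give explicit Lagrange encodings with polynomial-time decoders that use no tags. For fixed $d$, they need polynomially many results and symbols of polynomial length. In the other direction, over prime fields, decoding any linear encoding with a constant fraction of stragglers is at least as hard as average-case subset sum with $\Omega(\beta)$ weights. This remains true with random-function tags and polynomially many results.

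For linear $f$, fixed $v$, $K=2\beta$, and polynomially many workers of which half may straggle, the bounds meet. Over primes of $\beta^c$ bits, tag-free decoding is impossible for $c<1$, possible but hard under a subset-sum assumption for $1<c<2$, and possible in randomized polynomial time for $c>2$.

## II. Introduction

Lagrange coded computing [2] recovers $K$ evaluations of a degree-$d$ polynomial from any $d(K-1)+1$ workers. Decoding is interpolation, because all results lie on one polynomial. This property is lost when workers encode for themselves and some data owners tell different workers different things [3], [4]. The results can then lie on $v^\beta$ different polynomials.

Vers [1] restores interpolation by attaching to each result a tag of the worker's input. The decoder waits until one tag has appeared $d(K-1)+1$ times. There are three reasons to look for another decoder.

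- The wait can be exponential in $\beta$, although the adversaries introduce only $\beta v$ messages.
- Adversaries who choose versions by tossing coins will usually give polynomially many workers pairwise different inputs. Comparing tags then achieves nothing.
- Trying all assignments of versions to workers takes exponential time.

Earlier work does not provide an efficient alternative. In [3], the storage case $f(x)=x$ is shown to have threshold $K+2\beta(v-1)$ for linear codes over large fields, with a decoder that searches for a feasible explanation of the results. In [5], inconsistent blocks are prevented by consensus and fingerprints, which requires communication between workers. Decoding from mixed data [6], and list decoding in general, recovers a polynomial that agrees with more results than its degree. It therefore still needs more than $v^\beta d(K-1)$ results in the worst case.

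In this paper, we study the computational cost of decoding in Vers. Our decoders compute the honest outputs without finding the adversaries or the versions. Over extension fields, we turn conflicting versions into an error of low rank. Over prime fields, we lift the results to the integers by lattice reduction. Over smaller prime fields, we show that coin-tossing adversaries in effect encrypt the honest data with subset sums.

Several tools come from other settings. The rank-metric step decodes a Gabidulin code [7] by Loidreau's method [8]. Treating unknown linear mixing as a rank error is familiar from network coding [9], and subfield evaluation points were used for list decoding in [10]. The lattice decoder uses the LLL algorithm [11] and shrinks numbers by simultaneous approximation, as in [12]. It is related in spirit to the attack on hidden subset sums in [13], and its random multiplier resembles the intersection step in decoding low-rank parity-check codes [14]. The subset-sum generator is due to Impagliazzo and Naor [15]. To our knowledge, the two decoders and the hardness reduction are new.

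Section III gives the model and Section IV the results. Section V describes the structure of the workers' outputs. Section VI contains the converse and achievability proofs, with supporting arguments in the appendices.

## III. Problem Formulation

We use the system $\mathrm{Vers}(f,N,K,\beta,v,\mathrm{Enc})$ of [1], with $1\le\beta<K\le N$ and $v\ge2$. The target function $f:\mathbb U\to\mathbb V$ is a polynomial map of degree $d\ge1$ between vector spaces over a finite field $\mathbb F$. Logarithms are to base two.

An honest owner $k$ sends $X_k\in\mathbb U$ to every worker. Each owner in an unknown set $\mathcal A$, with $|\mathcal A|\le\beta$, sends each worker one of at most $v$ versions. Worker $n$ receives $X_{1,n},\dots,X_{K,n}$ and returns

$$y_n=f(W_n),\qquad W_n=\sum_{k=1}^K\gamma_{k,n}X_{k,n}.$$

Any fixed coefficients $\gamma_{k,n}\in\mathbb F$ define a *linear encoding*. A *Lagrange encoding* uses distinct points $\omega_1,\dots,\omega_K,\alpha_1,\dots,\alpha_N$ and sets

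$$\gamma_{k,n}=\frac{\pi_k(\alpha_n)}{\pi_k(\omega_k)},\qquad \pi_k(z)=\prod_{j\ne k}(z-\omega_j).$$

**Definition 1 (Decoder).** A *tag-free decoder* receives an index $k$, a set $\mathcal T\subseteq[N]$ and the results $(y_n)_{n\in\mathcal T}$. It has threshold $t$ and error $\epsilon$ if it outputs $f(X_k)$ with probability at least $1-\epsilon$ for every adversarial behavior, every honest $k$ and every $\mathcal T$ of size $t$. It is *efficient* if its running time is polynomial in $t$, $\log|\mathbb F|$ and $\dim\mathbb V$.

A *decoder with random tags* also receives $J(X_{1,n},\dots,X_{K,n})$ for $n\in\mathcal T$, where $J$ is a uniformly random function. It may query $J$ as an oracle.

Random functions are the tag ensemble used in [1]. As in that paper, the decoder is not given $X_k$, the honest data are independent and uniform, and the adversaries do not know them. Our achievability results hold even for arbitrary data known to the adversaries.

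**Definition 2 (Subset-sum advantage).** Let $p$ be prime, and let $w\in\mathbb F_p^\kappa$, $b\in\{0,1\}^\kappa$ and $u\in\mathbb F_p$ be independent and uniform. We write $\mathrm{Adv}_{\kappa,p}(S)$ for the largest advantage with which a circuit of size $S$ distinguishes $(w,\langle w,b\rangle)$ from $(w,u)$.

The maps $b\mapsto\langle w,b\rangle$ form a universal hash family. The leftover hash lemma (see [15]) therefore gives, for every $S$,

$$\mathrm{Adv}_{\kappa,p}(S)\le\tfrac12\sqrt{p/2^\kappa}.\tag{1}$$

The *subset-sum assumption* states that $\mathrm{Adv}_{\kappa,p}(\kappa^{O(1)})=\kappa^{-\omega(1)}$ whenever $\log p=\Theta(\kappa^c)$ for a fixed $1<c<2$. The upper limit is needed because lattice attacks succeed when $\log p$ is of order $\kappa^2$ [16], [17].

## IV. Main Results

Put $D=d(K-1)$ and

$$r=\sum_{s=0}^{d}\binom\beta s(v-1)^s,\qquad R=\sum_{s=0}^{d}\binom\beta s(v-1)^s\big((d-s)(K-1)+1\big).$$

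Then $r\le v^\beta$ and $K<R\le r(D+1)$. For fixed $d$, both $r$ and $R$ are polynomial in $K$, $\beta$ and $v$.

**Theorem 1 (Computational converse).** Let $\mathbb F=\mathbb F_p$ with $p$ prime, and fix any nonconstant $f$, any linear encoding and any $1\le t\le N$. Put

$$\kappa=\left\lfloor(\beta+1)\frac{N-t}{N}\right\rfloor .$$

For a Lagrange encoding, one may instead take $\kappa=\beta$. There are an honest owner $k$, a set of $t$ workers and a randomized attack, with two versions per adversary, for which the following hold.

1. A tag-free decoder of circuit size $S$ outputs $f(X_k)$ with probability at most
$$t\,\mathrm{Adv}_{\kappa,p}(S')+\frac dp .$$
2. With random tags and $\nu$ oracle queries, this probability is at most
$$t\,\mathrm{Adv}_{\kappa,p}(S')+\binom t2 2^{-\beta}+\frac{d+\beta+\nu}{p}.$$

Here $S'$ exceeds $S$ by a polynomial in $t$, $K$, $\nu$, the message and tag lengths, and the circuit size of $f$.

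**Theorem 2 (Extension fields).** Let $e\ge0$, $\tau=(r-1)D+e$, and

$$t=(2r-1)\,d(K-1)+2e+1\le N .$$

Consider a Lagrange encoding in which all $\alpha_n$ lie in a subfield $\mathbb F_q$ and every $\omega_k$ has degree at least $2\tau+1$ over $\mathbb F_q$. It has an efficient deterministic tag-free decoder with threshold $t$ and error zero, even if $e$ of the results are replaced by arbitrary values.

For example, take $q\ge N$ and $\mathbb F=\mathbb F_q(\xi)$ of degree $2\tau+1$, and choose the $\omega_k$ in $\xi+\mathbb F_q$.

**Theorem 3 (Prime fields).** Let $t=20RD\le N$, and let $p$ be any prime with

$$\lambda:=\log p\ge\max\{256R^2,\ 5N\log N\}.$$

Put $Q=2^{\lfloor\lambda/(16RD)\rfloor}$. The Lagrange encoding over $\mathbb F_p$ with

$$\omega_k=k,\qquad\alpha_n=Q+K+n$$

has an efficient randomized tag-free decoder with threshold $t$ and error at most $p^{-1/2}$.

To see that the obstacle in Theorem 1 can be purely computational, we use a counting bound, proved in Appendix A.

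**Proposition 1.** If $N\ge6R$ and $p\ge(2Nv^{2\beta}D)^2$, then most Lagrange encodings over $\mathbb F_p$ have a tag-free decoder, not necessarily efficient, with threshold $6R$ and error zero.

**Corollary 1 (Three regimes).** Fix $d$, $v$ and $c>0$, and let $\beta\to\infty$. Let $K=2\beta$, $N=2t$, and $\mathbb F=\mathbb F_p$ with $\log p=\Theta(\beta^c)$. Let $f$ be nonconstant, of degree $d$, and computable by circuits of polynomial size. Consider tag-free decoders with $t=\beta^{O(1)}$.

1. If $c<1$, every decoder for every linear encoding has error $1-o(1)$.
2. If $1<c<2$, some Lagrange encoding can be decoded without error with $t=O(\beta^d)$. Under the subset-sum assumption, every polynomial-size decoder for every linear encoding has error $1-o(1)$, even if it is also given random tags.
3. If $c>2d$, an explicit Lagrange encoding has an efficient decoder with $t=O(\beta^{d+1})$ and error $o(1)$.

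*Proof.* Here $\beta/2\le\kappa\le\beta$, $D=O(\beta)$ and $R=O(\beta^d)$. Part 1 follows from Theorem 1 and (1). Part 2 follows from Theorem 1 and Proposition 1, whose field-size condition requires only $O(\beta)$ bits. Part 3 follows from Theorem 3, since $R^2+N\log N=O(\beta^{2d}\log\beta)$. ∎

For $d=1$, which includes the storage problem of [3], this classifies every exponent except the boundary values $1$ and $2$. For $d\ge2$, the range $2\le c\le2d$ remains open.

**Remark 1.** Theorem 1 of the arXiv version of [1] states that $v^\beta D+1$ results are necessary and sufficient. Sufficiency holds, but the results above show that necessity fails in general. For $d=v=2$ and $\beta=20$, Theorem 2 uses $421D+1$ results in place of $2^{20}D+1$. The converse in [1] argues that a wrong assignment of versions cannot give the correct output. It does not show that such an assignment is consistent with the received results, and a decoder may discard inconsistent assignments.

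**Remark 2.** We do not claim that the thresholds in Theorems 2 and 3 are optimal in general. Their symbols are long, so they are most relevant when the computation is already over a large field. Theorem 1 does not cover structured tags that reveal the individual versions, such as one tag per data owner.

## V. Analysis of $\mathrm{Vers}(f,N,K,\beta,v,\mathrm{Lagrange})$

Our decoders treat the coordinates of $f$ separately, so in this section $f$ is scalar-valued. Fix an honest owner $k$. We may assume $|\mathcal A|=\beta$ and $k\notin\mathcal A$, by counting other honest owners as adversaries whose versions coincide.

Number the versions $0,\dots,v-1$. A *version vector* $\mathbf v\in\{0,\dots,v-1\}^{\mathcal A}$ lists the versions that a worker receives. Let $L_{\mathbf v}(z)$ be the polynomial of degree less than $K$ that interpolates the corresponding messages at $\omega_1,\dots,\omega_K$, and put $F_{\mathbf v}=f(L_{\mathbf v})$. A worker with version vector $\mathbf v_n$ returns $y_n=F_{\mathbf v_n}(\alpha_n)$.

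For a version vector $\mathbf u$, let $|\mathbf u|$ be its number of nonzero entries, and put $\pi_{\mathbf u}=\prod_{a:\,\mathbf u[a]\ne0}\pi_a$. Write $\mathbf u\preceq\mathbf v$ if $\mathbf u[a]\in\{0,\mathbf v[a]\}$ for all $a$.

**Lemma 1.** There are polynomials $P_{\mathbf u}$, indexed by the $r$ vectors with $|\mathbf u|\le d$, such that $\deg P_{\mathbf u}\le(d-|\mathbf u|)(K-1)$ and, for every $\mathbf v$,

$$F_{\mathbf v}=\sum_{\mathbf u\preceq\mathbf v,\ |\mathbf u|\le d}\pi_{\mathbf u}P_{\mathbf u}.\tag{2}$$

These polynomials have $R$ coefficients in total. Moreover, $P_{\mathbf 0}(\omega_k)=f(X_k)$, and $z-\omega_k$ divides $\pi_{\mathbf u}$ for every $\mathbf u\ne\mathbf 0$.

*Proof.* Let $\chi_{a,j}$ be the indicator of $\mathbf v[a]=j$. Then

$$L_{\mathbf v}(z)=L_{\mathbf 0}(z)+\sum_{a\in\mathcal A}\sum_{j=1}^{v-1}\chi_{a,j}\,\pi_a(z)\,\frac{X_a^{(j)}-X_a^{(0)}}{\pi_a(\omega_a)} .$$

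Substitute this into $f$ and expand. Every term is a product of at most $d$ factors of degree at most $K-1$, and a factor containing $\chi_{a,j}$ is divisible by $\pi_a$.

Now reduce using $\chi_{a,j}^2=\chi_{a,j}$ and $\chi_{a,j}\chi_{a,j'}=0$ for $j\ne j'$. The remaining monomials are the indicators of $\mathbf u\preceq\mathbf v$ with $|\mathbf u|\le d$. The coefficient of each has degree at most $D$ and is divisible by $\pi_{\mathbf u}$. This proves (2). The last two claims hold because $P_{\mathbf 0}=F_{\mathbf 0}$ and $k\notin\mathcal A$. ∎

**Example 1.** For $f(x)=x$ and $v=2$, equation (2) gives

$$y_n=P_{\mathbf 0}(\alpha_n)+\sum_{a\in\mathcal A}b_{a,n}\,\gamma_{a,n}\Delta_a,\qquad b_{a,n}\in\{0,1\},$$

where $\Delta_a=X_a^{(1)}-X_a^{(0)}$. Each result is disturbed by a subset sum, which is the basis of the converse. All these sums involve the same $\beta$ unknowns $\Delta_a$, which is the basis of the decoders.

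## VI. Limits of Efficient Decoding in Vers

### A. Converse proof

We prove Theorem 1.

**Step 1: Choosing the owners and workers.** Call a worker *light* if at most $\kappa$ of $\gamma_{1,n},\dots,\gamma_{\beta+1,n}$ are nonzero. By averaging, some $k\in[\beta+1]$ has a nonzero coefficient at no more than $\kappa N/(\beta+1)\le N-t$ light workers. Choose $\mathcal T$ to avoid those workers, and put $\mathcal A=[\beta+1]\setminus\{k\}$.

Every $n\in\mathcal T$ with $\gamma_{k,n}\ne0$ now has $\gamma_{a,n}\ne0$ for at least $\kappa$ owners $a\in\mathcal A$. In a Lagrange encoding all coefficients are nonzero, so this holds with $\kappa=\beta$ for any $\mathcal T$.

**Step 2: The attack.** Assume that the first coordinate of $\mathbb U$ occurs in $f$, and let $\mathbf e_1$ be its unit vector. Each adversary $a$ draws a uniform $\Delta_a\in\mathbb F_p$. It sends $b_{a,n}\Delta_a\mathbf e_1$ to worker $n$, where the $b_{a,n}$ are independent fair bits. Thus

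$$W_n=\sum_{j\notin\mathcal A}\gamma_{j,n}X_j+Z_n\mathbf e_1,\qquad Z_n=\sum_{a\in\mathcal A}b_{a,n}\gamma_{a,n}\Delta_a .$$

**Step 3: Removing the tags.** Say that the decoder *wins* if it outputs $f(X_k)$ or queries $J$ at a tuple whose $k$-th entry is $X_k$. Consider the experiment in which the tags are replaced by fresh uniform values, independent of $J$.

Every worker's input has $k$-th entry $X_k$. The two experiments can therefore be coupled to agree unless two workers have the same input or the decoder makes a winning query. Equal inputs require some $\Delta_a=0$ or two equal vectors of bits. So the original success probability is at most the new winning probability plus

$$\frac\beta p+\binom t2 2^{-\beta}.$$

For a tag-free decoder, this step and its cost are omitted.

**Step 4: Replacing the subset sums.** For the workers $n\in\mathcal T$ with $\gamma_{k,n}\ne0$, replace $Z_n$ by an independent uniform element, one worker at a time. Each replacement changes the winning probability by at most $\mathrm{Adv}_{\kappa,p}(S')$.

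To see this, take a challenge $(w,u)$. Index $w$ by a set $\mathcal B\subseteq\mathcal A$ of $\kappa$ owners with $\gamma_{a,n}\ne0$, and set $\Delta_a=w_a/\gamma_{a,n}$ for $a\in\mathcal B$. These values are independent and uniform. Sample the other $\Delta_a$, the honest data and all bits except $(b_{a,n})_{a\in\mathcal B}$. Set

$$Z_n=u+\sum_{a\in\mathcal A\setminus\mathcal B}b_{a,n}\gamma_{a,n}\Delta_a .$$

The unsampled bits occur nowhere else in the experiment. We can therefore produce all the other results, using uniform values for the sums already replaced. We then run the decoder, sample $J$ as it is queried, and test whether the decoder wins. A subset-sum challenge gives the experiment before the replacement, and a uniform challenge gives the experiment after it.

**Step 5: The final experiment.** Let $\xi$ be the first coordinate of $X_k$. It is now independent of the decoder's view together with the other coordinates of $X_k$. A winning query thus has probability at most $\nu/p$.

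Some coordinate of $f$ has degree $j\ge1$ in $\xi$. Its leading coefficient is a nonzero polynomial of degree at most $d-j$ in the other coordinates. By the Schwartz–Zippel lemma, it vanishes with probability at most $(d-j)/p$. When it does not vanish, any output is correct for at most $j$ values of $\xi$.

The winning probability is therefore at most $(d+\nu)/p$. Adding the costs of Steps 3 and 4 proves the theorem. ∎

### B. Achievability proof over extension fields

We prove Theorem 2. Write $\omega=\omega_k$ and $g=f(X_k)$, and note that $t=D+2\tau+1$. For $n\in\mathcal T$, put

$$\ell_n=\prod_{n'\in\mathcal T\setminus\{n\}}\frac{\omega-\alpha_{n'}}{\alpha_n-\alpha_{n'}} .$$

Then $\sum_n\ell_nG(\alpha_n)=G(\omega)$ for every polynomial $G$ of degree less than $t$.

> **Algorithm 1: Decoding over an extension field**
>
> 1. Compute $s_i=\sum_{n\in\mathcal T}\ell_n\alpha_n^iy_n$ for $0\le i\le2\tau$.
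> 2. Find $A(x)=\sum_{j=0}^\tau A_jx^{q^j}$ and $B(x)=\sum_{j=0}^\tau B_jx^{q^j}$, not both zero, with $A(s_i)=B(\omega^i)$ for all $i$.
> 3. Choose $j$ with $A_j\ne0$, and output the unique $q^j$-th root of $B_j/A_j$.

**Step 1: The disturbance has low rank.** Define $\eta_n$ by

$$y_n=P_{\mathbf 0}(\alpha_n)+(\omega-\alpha_n)\eta_n .$$

For $\mathbf u\ne\mathbf 0$, Lemma 1 shows that $\pi_{\mathbf u}P_{\mathbf u}/(\omega-z)$ is a polynomial with at most $D$ coefficients. Let $E\subseteq\mathbb F$ be the $\mathbb F_q$-span of all these coefficients, together with the values $\eta_n$ of the corrupted results. Then $\dim E\le(r-1)D+e=\tau$. Since $\alpha_n\in\mathbb F_q$, equation (2) gives $\eta_n\in E$ for every $n\in\mathcal T$.

Put $C=\prod_{n\in\mathcal T}(\omega-\alpha_n)$. Each $\ell_n(\omega-\alpha_n)$ lies in $C\,\mathbb F_q$. Also, $z^iP_{\mathbf 0}(z)$ has degree less than $t$. Hence

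$$s_i-g\omega^i\in CE,\qquad0\le i\le2\tau.\tag{3}$$

**Step 2: Correcting it.** Line 2 is a homogeneous linear system with $2\tau+1$ equations and $2\tau+2$ unknowns, so it has a nonzero solution. For any such solution, consider the $\mathbb F_q$-linear polynomial

$$\Phi(x)=B(x)-A(gx).$$

By (3), $\Phi(\omega^i)=A(s_i-g\omega^i)$ lies in $A(CE)$, which has dimension at most $\tau$. The elements $1,\omega,\dots,\omega^{2\tau}$ are independent over $\mathbb F_q$, so $\Phi$ has at least $q^{\tau+1}$ roots. Its degree is at most $q^\tau$, and therefore $\Phi=0$.

It follows that $B_j=A_jg^{q^j}$ for every $j$. In particular $A\ne0$, and line 3 returns $g$. The algorithm uses only linear algebra and powers of the Frobenius map, so it is efficient. ∎

### C. Achievability proof over prime fields

We prove Theorem 3. Small integers now take the place of the subfield. Put

$$m_n=\alpha_n-k,\qquad M=\operatorname{lcm}_{n\in\mathcal T}m_n,\qquad H=R(2Q)^D .$$

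Appendix B verifies that $Q<m_n<\alpha_n\le2Q<p$ and that

$$M\ge2p,\qquad\prod_{n\in\mathcal T}m_n\le p^{3/2},\qquad2tH\le p^{1/(4R)}.\tag{4}$$

**Step 1: An integer description of the results.** Expand each $P_{\mathbf u}$ in powers of $z-k$. Collect the coefficients in a vector $\mathbf g\in\mathbb F_p^R$ whose first entry is $g_0=P_{\mathbf 0}(k)=f(X_k)$. By (2),

$$y_n\equiv\langle\rho_n,\mathbf g\rangle\pmod p,$$

where $\rho_n\in\mathbb Z^R$ has entry $\pi_{\mathbf u}(\alpha_n)m_n^j$ at position $(\mathbf u,j)$ if $\mathbf u\preceq\mathbf v_n$, and zero otherwise.

Every nonzero entry is a product of at most $D$ integers in $[1,2Q]$. The first entry is $1$, and all others are divisible by $m_n$. Thus

$$\|\rho_n\|_1\le H,\qquad\rho_n\equiv(1,0,\dots,0)\pmod{m_n}.\tag{5}$$

The decoder knows neither $\mathbf g$ nor the $\rho_n$. We use only the properties (5).

Let $\mathcal L$ be the lattice of integer vectors $\mathbf x=(x_0,(x_n)_{n\in\mathcal T})$ such that, for some $\theta\in\mathbb F_p$,

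$$x_n\equiv\theta y_n\pmod p,\qquad x_n\equiv x_0\pmod{m_n}\qquad(n\in\mathcal T).$$

If some $y_n$ is nonzero, then $\mathbf x$ determines $\theta$, and we write it as $\theta(\mathbf x)$. For $\mu\in\mathbb F_p$, define

$$\Lambda_\mu=\{(\mathbf x,\mathbf x')\in\mathcal L\times\mathcal L:\ \mathbf x'\equiv\mu\mathbf x\pmod p\}.$$

> **Algorithm 2: Decoding over a prime field**
>
> 1. If all $y_n$ are zero, output $0$.
> 2. Draw $\mu\in\mathbb F_p$ uniformly, and compute a triangular basis of $\Lambda_\mu$.
> 3. Run LLL on this basis, and let $(\mathbf x,\mathbf x')$ be the first vector of the result.
> 4. Output $x_0/\theta(\mathbf x)\in\mathbb F_p$, or fail if $\theta(\mathbf x)=0$.

After eliminating $\theta$, the lattice is given by explicit linear congruences. A triangular basis can therefore be computed in polynomial time [18], and LLL also runs in polynomial time [11].

**Step 2: A very short vector exists.** Let $G=2^{\lfloor\lambda/(2R)\rfloor}$, so that $G^{2R}<p$ and $G\ge p^{1/(2R)}/2$. Divide $[0,p)^{2R}$ into $G^{2R}$ equal boxes. Two of the $p$ multiples of $(\mathbf g,\mu\mathbf g)$ fall in the same box. Hence there is $\theta\ne0$ for which $\theta\mathbf g$ and $\mu\theta\mathbf g$ have integer representatives $\hat{\mathbf g}$ and $\hat{\mathbf g}'$ with entries of absolute value at most $p/G$.

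Set $x_0=\hat g_0$ and $x_n=\langle\rho_n,\hat{\mathbf g}\rangle$, and define $\mathbf x'$ from $\hat{\mathbf g}'$ in the same way. By (5), $(\mathbf x,\mathbf x')\in\Lambda_\mu$. By (4), its Euclidean norm is at most

$$\sqrt{2t+2}\,\frac{Hp}{G}\le2tH\,p^{1-1/(2R)}\le p^{1-1/(4R)}.\tag{6}$$

Suppose that all $y_n$ are zero. Then each $x_n$ is a multiple of $p$, so it is zero by (6). Thus $M$ divides $x_0$, which forces $x_0=0$ and $g_0=0$. Line 1 is therefore correct. From now on, some $y_n$ is nonzero, and so is the vector just constructed.

**Step 3: LLL finds a vector that is short enough.** The usual approximation factor $2^{O(t)}$ is too large here. We use instead that $p^{-1}\Lambda_\mu$ is close to the integer lattice. This kind of behavior of LLL is known for $q$-ary lattices; see [19]. Appendix C proves the form we need.

**Lemma 2.** Let $\Lambda\subset\mathbb Q^s$ be a full-rank lattice with

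$$[\Lambda:\Lambda\cap\mathbb Z^s]\le I_1,\qquad[\mathbb Z^s:\Lambda\cap\mathbb Z^s]\le I_2 .$$

Let $h$ be a positive integer with $h^2>2\log(I_1I_2)$. If $\Lambda$ has a nonzero vector of norm at most $2^{-h}$, then LLL, started from a triangular basis, returns a first vector of norm at most $2^{-h/2}$.

Apply this to $\Lambda=p^{-1}\Lambda_\mu$. Modulo $p$, a vector of $\Lambda_\mu$ is determined by $\theta(\mathbf x)$ and $x_0$, so we can take $I_1=p^2$. If an integer vector satisfies the $2t$ congruences modulo the $m_n$, then $p$ times that vector lies in $\Lambda_\mu$. The second index is thus at most $(\prod m_n)^2$, and by (4) we can take $I_2=p^3$.

Let $h=\lfloor\lambda/(4R)\rfloor$. Since $\lambda\ge256R^2$, we have $h\ge4\sqrt\lambda-1$, and so $h^2>10\lambda=2\log(I_1I_2)$. By (6) and Lemma 2, line 3 returns a nonzero vector of norm at most $2^{-h/2}p<p/2$.

**Step 4: Short vectors can err in only a few ways.** Call $\mathbf x\in\mathcal L$ *small* if all its entries have absolute value less than $p/2$. Define its *defect* as

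$$\delta(\mathbf x)=x_0-\theta(\mathbf x)g_0\in\mathbb F_p .$$

**Lemma 3.** The defects of all small vectors lie in a set $\mathcal E\subseteq\mathbb F_p$ of size at most $p^{1/4}$. This set depends only on $p$, the $m_n$ and the $\rho_n$.

*Proof.* Let $\mathbf x$ be small, and let $\hat{\mathbf g}$ be the representative of $\theta(\mathbf x)\mathbf g$ in $(-p/2,p/2)^R$. There are integers $\sigma_n$ with

$$x_n=\langle\rho_n,\hat{\mathbf g}\rangle-p\sigma_n .$$

Reducing modulo $m_n$ and using (5) gives $x_0-\hat g_0\equiv-p\sigma_n\pmod{m_n}$. So $\sigma=(\sigma_n)_{n\in\mathcal T}$ determines $x_0-\hat g_0$ modulo $M$. Since $|x_0-\hat g_0|<p\le M/2$, it determines this integer, and hence the defect.

It remains to count the possible $\sigma$. The point $\zeta=\hat{\mathbf g}/p$ lies in the cube $(-\frac12,\frac12)^R$, and smallness gives $|\langle\rho_n,\zeta\rangle-\sigma_n|<\frac12$. Thus $\sigma$ is determined by the cell containing $\zeta$ when the cube is cut by the hyperplanes

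$$\langle\rho_n,\zeta\rangle=i+\tfrac12,\qquad n\in\mathcal T,\ i\in\mathbb Z .$$

By (5), at most $tH$ of these hyperplanes meet the cube. The number of cells is at most

$$\sum_{j=0}^R\binom{tH}{j}\le(tH+1)^R\le p^{1/4},$$

where the last inequality uses (4). ∎

**Step 5: The multiplier removes the defect.** Call $\mu$ *bad* if it is a ratio of two elements of $\mathcal E$ with nonzero denominator. The set $\mathcal E$ is fixed before $\mu$ is drawn, so $\mu$ is bad with probability at most $|\mathcal E|^2/p\le p^{-1/2}$.

By Step 3, both halves of the vector returned in line 3 are small. Since $\mathbf x'\equiv\mu\mathbf x\pmod p$, their defects satisfy

$$\delta(\mathbf x')=\mu\,\delta(\mathbf x).$$

If $\mu$ is not bad, this forces $\delta(\mathbf x)=0$, that is, $x_0=\theta(\mathbf x)g_0$ in $\mathbb F_p$. If $\theta(\mathbf x)$ were zero, every entry of $(\mathbf x,\mathbf x')$ would be divisible by $p$. That is impossible for a nonzero vector of norm less than $p/2$. Hence line 4 returns $g_0=f(X_k)$.

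For vector-valued $f$, use the same $\mu$ for every coordinate. The $\rho_n$, and therefore the bad values of $\mu$, are the same for all coordinates. The total error remains at most $p^{-1/2}$. ∎

## Appendix A: Proof of Proposition 1

Fix the $\omega_k$, and choose distinct $\alpha_n$ uniformly from the remaining $p-K\ge p/2$ elements. It suffices to treat scalar $f$, since the event below does not depend on $f$.

An *explanation* consists of a set $\mathcal A$ of size $\beta$ and polynomials $P_{\mathbf u}$ with the degree bounds of Lemma 1. It defines polynomials $F_{\mathbf v}$ through (2). There are at most $2^Kp^R$ explanations.

Fix $k$ and two explanations in which $k$ is honest and $P_{\mathbf 0}(\omega_k)\ne P'_{\mathbf 0}(\omega_k)$. Every difference $F_{\mathbf v}-F'_{\mathbf v'}$ is nonzero at $\omega_k$. Together, these differences have at most $v^{2\beta}D$ roots.

Both explanations can fit the same $t=6R$ results only if $t$ of the $\alpha_n$ are among these roots. This has probability at most

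$$\left(\frac{2Nv^{2\beta}D}{p}\right)^t\le p^{-3R}.$$

A union bound over $k$ and both explanations gives probability at most $K4^Kp^{-R}\le(8/p)^R<1/2$. Outside this event, all explanations that fit the results and treat $k$ as honest agree on $P_{\mathbf 0}(\omega_k)$. The true explanation is one of them, so exhaustive search returns $f(X_k)$. ∎

## Appendix B: Proof of the Bounds in (4)

Since $R\ge3$, we have $N\ge t\ge60$. The hypothesis on $\lambda$ then gives $N\log N\le\lambda/5$ and $t\le\lambda/25$. Also,

$$\log Q\ge\frac{5N\log N}{16RD}-1\ge\frac{25}{4}\log N-1\ge\log(2N).$$

Hence $Q\ge2N$ and $Q<m_n<\alpha_n\le2Q<p$. As $2t\le Q$ and $R\le Q$,

$$2tH\le Q^{2D+2}\le Q^{4D}\le p^{1/(4R)} .$$

The definition of $Q$ gives $\frac54\lambda-t\le t\log Q\le\frac54\lambda$. Therefore

$$\log\prod_{n\in\mathcal T}m_n\le\tfrac54\lambda+t\le\tfrac32\lambda .$$

For the least common multiple, we use a classical argument of Erdős. Fix a prime, and let $m^*$ be one of the $m_n$ with the largest valuation at that prime. Every other $m_n$ has valuation at most that of $m_n-m^*$. The $m_n$ lie among $N$ consecutive integers, so the product of these differences divides $i!\,(N-1-i)!$ for some $i$, and hence divides $(N-1)!$.

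This holds for every prime, so $\prod m_n$ divides $M\,(N-1)!$. Consequently,

$$\log M\ge\tfrac54\lambda-t-N\log N\ge1.01\lambda\ge\lambda+1 .\qquad∎$$

## Appendix C: Proof of Lemma 2

For a basis $\mathbf b_1,\dots,\mathbf b_s$, let $\mathbf b_i^*$ be its Gram–Schmidt vectors. Put $V_i=\prod_{j\le i}\|\mathbf b_j^*\|$ and $V_0=1$. We use three facts from [11]:

- LLL never increases any $V_i$.
- Its output satisfies $\|\mathbf b_i^*\|\le\sqrt2\,\|\mathbf b_{i+1}^*\|$.
- Every nonzero lattice vector has norm at least $\min_j\|\mathbf b_j^*\|$.

In the initial triangular basis, the first $i$ vectors generate the intersection of $\Lambda$ with the first $i$ coordinate directions. This intersection contains a sublattice of $\mathbb Z^i$ of index at most $I_2$. So $V_i\le I_2$ at the start, and hence at the end.

Every sublattice of $\Lambda$ has an integer sublattice of index at most $I_1$, and an integer lattice has covolume at least one. So $V_i\ge1/I_1$. It follows that, in the output basis, every product of consecutive Gram–Schmidt norms is at least $1/(I_1I_2)$.

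By hypothesis, some $j$ has $\|\mathbf b_j^*\|\le2^{-h}$. Suppose that $j\ge h$. Then for $0\le i<h$,

$$\|\mathbf b_{j-i}^*\|\le2^{-h+i/2}\le2^{-h/2}.$$

The product of these $h$ norms is at most $2^{-h^2/2}<1/(I_1I_2)$, a contradiction. Therefore $j<h$, and $\|\mathbf b_1\|\le2^{(j-1)/2}\,2^{-h}\le2^{-h/2}$. ∎
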